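\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dl}{d_{\lambda,\kappa}^{(\ell)}}
\newcommand{\dinf}{d_{\lambda,\kappa}^{(\infty)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rank}{rank}

\title{Beyond the Effective Dimension in\\ Exp-concave Stochastic Minimization}
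\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the sample complexity of exp-concave stochastic minimization by a quantity that can be arbitrarily smaller than the effective dimension $d_\lambda$: small eigenvalues of the covariance matrix enter through their \emph{squares}. This improves the $O(d_\lambda/\epsilon)$ bound of Agarwal and Gonen under the same assumptions, with unknown covariance and no model for the labels. We prove a lower bound that matches ours up to a factor of $\log(1/\epsilon)$ for every nondegenerate spectrum. Our learner is improper, and this is necessary, since we also show that proper learners need $\Omega(d_\lambda/\epsilon)$ examples. The analysis rests on the off-diagonal part of the Gram matrix. For eigenvalues $i^{-p}$ with $1/2<p<1$, where the earlier bound grows polynomially with the dimension, we obtain the optimal dimension-free rate in input-sparsity time.
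\end{abstract}

\section{Introduction}
The effective dimension $d_\lambda=\sum_i\lambda_i/(\lambda_i+\lambda)$ of a covariance matrix is a standard measure of size in both sketching and learning. It determines how many rows ridge leverage score sampling keeps. Agarwal and Gonen \cite{AG} connected these scores to algorithmic stability and deduced that regularized loss minimization learns linear predictors with an exp-concave loss from $O(d_\lambda/\epsilon)$ examples.

An eigenvalue below $\lambda$ contributes about $\lambda_i/\lambda$ to this bound, so the bound pays for the whole trace of the spectral tail. Yet a long and thin tail is a simple object. If each example receives a random component of its own in a space of very high dimension, then the diagonal of the Gram matrix changes a great deal, while the other entries hardly change. This observation leads to two questions.
\begin{enumerate}
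\item \textbf{The right measure of dimension:} Must a learner pay for the trace of the tail? If not, which function of the spectrum determines the sample complexity when the eigenvectors are unknown and the distribution is otherwise arbitrary?
\item \textbf{Efficient learning under slow decay:} When the eigenvalues are not summable, can a fast algorithm learn from a number of examples that does not depend on the dimension?
\end{enumerate}
We settle the first question up to one logarithmic factor, and give a positive answer to the second whenever the eigenvalues are square-summable.

\subsection{Problem setting}
Let $\W$ be a compact convex subset of the Euclidean ball of radius $B$ about the origin of $\R^d$.\footnote{In \cite{AG}, $B$ is called the diameter, and it is used as a bound on $\|w^\star\|$.} Let $\X\subseteq\R^d$ be a bounded set with $|w^\top x|\le1$ for all $w\in\W$ and $x\in\X$. For each label $y$, the loss $\phi_y$ is $\rho$-Lipschitz and $\alpha$-strongly convex on an interval $\cZ$ of allowed predictions, and is therefore $\alpha/\rho^2$-exp-concave there. We treat two cases together.
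\begin{itemize}
\item \emph{General losses:} $\cZ=[-1,1]$ and nothing further is assumed. We put $\beta=\infty$. These are the assumptions of the sample complexity bound in \cite{AG}.
\item \emph{Smooth losses:} $\cZ=[-2,2]$, and $\phi_y'$ is $\beta$-Lipschitz on $\cZ$.
\end{itemize}
The square loss and the logistic loss are smooth, with $\alpha,\beta,\rho=\Theta(1)$. The next family interpolates between the two cases.

\begin{example}\label{ex:loss}
For $\beta\ge1$ and $y\in[-1,1]$, let $\phi_y(z)=\Phi(z-y)$, where $\Phi(0)=\Phi'(0)=0$, $\Phi'$ is continuous, and $\Phi''(r)$ equals $\beta$ for $|r|<1/\beta$ and $1$ for $|r|>1/\beta$. This loss is $\beta$-smooth, with $\alpha=1$ and $\rho=4$. For $\beta=1$ it is the square loss.
\end{example}

From $n$ independent draws of an unknown distribution $\mathcal D$, a learner produces a function $h:\X\to\cZ$. Its risk is $F(h)=\E_{(x,y)\sim\mathcal D}\,\phi_y(h(x))$, and we identify $w$ with $x\mapsto w^\top x$. Let $w^\star$ minimize $F$ over $\W$. The sample complexity $n(\epsilon)$ is the number of examples needed to bring the excess risk $\E F(h)-F(w^\star)$ down to $\epsilon$. A learner is \emph{proper} if it always returns an element of $\W$.

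The zero predictor has excess risk at most $\rho$, so we assume $0<\epsilon\le\rho$. Set
\begin{equation}\label{eq:params}
\lambda=\frac{\epsilon}{\alpha B^2},\qquad
\kappa=\min\Big\{\frac{\beta+\rho}{\alpha},\ \frac{\rho^2}{\alpha\epsilon}\Big\},\qquad
\ell=\log\frac{e\rho^2}{\alpha\epsilon}.
\end{equation}
The assumptions on $[-1,1]$ force $\alpha\le\rho$, and hence $\kappa,\ell\ge1$.

\begin{defn}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C=\E[xx^\top]$, and let $t_i=\lambda_i/\lambda$. The \emph{reduced dimension}, and its version with cap $\ell$, are
\[
d_{\lambda,\kappa}=\sum_{i=1}^d\min\{1,\ t_i,\ \kappa t_i^2\},\qquad
\dl=\sum_{i=1}^d\min\{\ell,\ t_i,\ \kappa t_i^2\}.
\]
We write $\dinf$ for the sum with no cap.
\end{defn}
In comparison, $d_\lambda\le\sum_i\min\{1,t_i\}\le2d_\lambda$. When $\kappa=\Theta(1)$, the reduced dimension has the same order as $\sum_i\lambda_i^2/(\lambda_i+\lambda)^2$. The cap affects only the eigenvalues above $\lambda$, and $d_{\lambda,\kappa}\le\dl\le\ell\,d_{\lambda,\kappa}$.

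\begin{rem}\label{rem:scale}
Replacing $\epsilon$ by $\epsilon/c$ in \eqref{eq:params}, with $c\ge1$, multiplies each of $t_i,\kappa,\ell$ by at most $c$. It therefore multiplies each of the above dimensions by at most $c^3$. Thus constant factors in the accuracy cost only constant factors in our sample bounds.
\end{rem}

\paragraph{Notation:} In theorems and proofs, $O(\cdot)$ hides only universal constants. For a square matrix $M$, $\diag(M)$ is its diagonal part and $\off(M)=M-\diag(M)$. The Frobenius and nuclear norms are $\|M\|_F$ and $\|M\|_*$. The point of $\cZ$ closest to $z$ is $\clip(z)$. The data matrix $A\in\R^{n\times d}$ has rows $a_j=x_j/\sqrt{\lambda n}$ and $\mathrm{nnz}(A)$ nonzero entries. Its Gram matrix is $G=AA^\top$.

\subsection{Main Results}
\subsubsection{Statistical results}
The main theorem replaces the effective dimension by the reduced dimension.

\begin{thm}\label{thm:main}
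There is a learner, which uses no information about $C$, whose sample complexity satisfies
\[
n(\epsilon)=O\left(\frac{\rho^2}{\alpha\epsilon}\Big(1+\min\big\{\dl,\ d_\lambda\big\}\Big)\right).
\]
\end{thm}

The term $d_\lambda$ is the bound of \cite{AG}, and the term $\dl$ is new. Their ratio is unbounded, even for general losses and fixed $\epsilon$. The next theorem shows that the new term is nearly optimal, and that no proper learner attains it.

\begin{thm}\label{thm:lower}
There is a universal $c>0$ with the following property. Take any $\lambda_1\ge\dots\ge\lambda_d\ge0$, $B>0$, $0<\epsilon\le\min\{1,B^2\lambda_1\}$ and $1\le\beta\le1/\epsilon$. Use the loss of Example~\ref{ex:loss}, and put $\lambda=\epsilon/B^2$. In each of the cases
\begin{enumerate}
\item arbitrary learners, with $n\le c\,d_{\lambda,\beta}/\epsilon$,
\item proper learners, with $n\le c\,d_\lambda/\epsilon$,
\end{enumerate}
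there are sets $\W,\X$ as above such that every such learner has excess risk at least $c\epsilon$ on some distribution with $\lambda_i(C)\le\lambda_i$ for all $i$.
\end{thm}

For this loss $\kappa=\Theta(\beta)$, and the choice $\beta=1/\epsilon$ covers general losses. Hence, for constant $\alpha,\rho$ and every spectrum with $\lambda_1\ge\lambda$, the worst-case sample complexity is $\Theta(d_\lambda/\epsilon)$ for proper learners. For arbitrary learners it lies between $\Omega(d_{\lambda,\kappa}/\epsilon)$ and $O(\ell\,d_{\lambda,\kappa}/\epsilon)$. The second part of the theorem also closes the gap left in \cite{AG}, whose lower bound for polynomial decay uses the larger ridge parameter $\lambda^{p/(p+1)}$. The proof is in Appendix~\ref{app:lower}.

\subsubsection{Computational results}
The learner of Theorem~\ref{thm:main} aggregates exponentially many experts. They are needed only to cap the contribution of large eigenvalues. Without the cap, one pass of stochastic gradient descent (SGD) is enough, provided that the iterates are not projected.

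\begin{thm}\label{thm:sgd}
Averaged SGD with step size $B^2/(\epsilon n)$, no projections and clipped output, run on the surrogate loss of Lemma~\ref{lem:surrogate}, has sample complexity
\[
n(\epsilon)=O\left(\frac{\rho^2}{\alpha\epsilon}\big(1+\dinf\big)\right).
\]
It uses $O(n+d+\mathrm{nnz}(A))$ arithmetic operations and $n$ evaluations of the scalar derivative of the surrogate.
\end{thm}

\paragraph{Example:} Let $B=1$, $\alpha,\rho=\Theta(1)$, $\lambda_i\le i^{-p}$ and $d\ge\epsilon^{-2/p}$. Split the sums at $i\approx(\kappa/\epsilon)^{1/p}$. For the profile $i^{-p}$, both $d_{\lambda,\kappa}$ and $\dinf$ have order $\kappa^{-1}(\kappa/\epsilon)^{1/p}$ if $1/2<p<1$, and order $\kappa d^{1-2p}/\epsilon^2$ if $p<1/2$. This gives the following worst-case sample complexities. Every entry is tight up to a constant depending on $p$, and Theorem~\ref{thm:sgd} attains the last two columns.
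\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Decay & Proper (bound of \cite{AG}) & General loss & $\beta=\Theta(1)$\\
\hline
$1/2<p<1$ & $d^{1-p}\epsilon^{-2}$ & $\epsilon^{-2/p}$ & $\epsilon^{-1-1/p}$\\
\hline
$0<p<1/2$ & $d^{1-p}\epsilon^{-2}$ & $d^{1-2p}\epsilon^{-4}$ & $d^{1-2p}\epsilon^{-3}$\\
\hline
\end{tabular}
\end{center}
If $k$ eigenvalues of arbitrary size are added, the bound of Theorem~\ref{thm:main} increases by only $O(k\ell/\epsilon)$.

We do not know whether the cap $\ell$ in Theorem~\ref{thm:main} can be lowered to a constant, or whether the full theorem can be attained in polynomial time.

\section{Related work}
\subsection{Sample complexity bounds}
Bounds in terms of the effective dimension go back to \cite{Zhang}, and related bounds follow from local Rademacher complexities \cite{BBM}. For exp-concave losses, the rate $O(d/n)$ was proved in expectation in \cite{KL,GS} and with high probability in \cite{PZ}. Refinements for self-concordant losses appear in \cite{MOBR}. The closest work to ours is \cite{AG}, whose setting we adopt. These bounds depend on the ambient dimension or on a quantity of trace type. Improper learners are known to improve the dependence on norm parameters in logistic and linear regression \cite{FKLMS,VZ}. Here they improve the dependence on the spectrum.

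\subsection{Second-order Bounds for Least Squares}
The sum $\sum_i\lambda_i^2/(\lambda_i+\lambda)^2$ is the classical variance term of ridge regression. It appears in the random design bound of \cite[Theorem 2]{HKZ}, which nevertheless requires bounded leverage and $n\gtrsim d_\lambda\log d_\lambda$. It also appears in the lower bounds of \cite{AL} for linear prediction rules. Squared tail eigenvalues govern the variance of SGD in \cite{ZWBGK}, under a fourth moment condition and a step size of order at most $1/\tr C$.

It is also known that a high-dimensional tail acts as an additional ridge penalty, which negative regularization can offset \cite{KLS,TB,Zhao}. Those analyses concern least squares with a well-specified model and a concentrated design. In our setting the labels are arbitrary and the norms of the examples need not concentrate, so there is no single scalar to subtract from the diagonal.

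\paragraph{Diagonal deletion and reweighting}
Koltchinskii and Gin\'e \cite{KG} deleted the diagonal of a kernel matrix in order to treat Hilbert--Schmidt operators. Off-diagonal Gram entries are also used in \cite{KV} to estimate the optimal risk. Fitting a low-rank matrix to the off-diagonal entries is a familiar step in factor analysis and in heteroskedastic PCA \cite{ZCW}. Our reweighting lemmas follow the idea, developed in \cite{LLV,RV}, of regularizing a heavy-tailed random matrix through Grothendieck--Pietsch factorization. We use these ideas to obtain a risk bound without an eigengap, an incoherence condition or a bound on higher moments.

\section{Preliminaries}
Dividing the loss and $\epsilon$ by $\alpha$ leaves $\lambda$, $\kappa$, $\ell$ and $\rho^2/(\alpha\epsilon)$ unchanged. From now on we take $\alpha=1$. Then $\rho\ge1$ and $\epsilon\le\rho^2$.

\subsection{A smooth surrogate}
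Our algorithms form predictions on the whole real line and clip them afterwards. The following standard construction is verified in Appendix~\ref{app:more}.

\begin{lem}\label{lem:surrogate}
For each $y$ there is a convex $\psi_y:\R\to\R$ such that $\psi_y'$ is $\kappa$-Lipschitz, $|\psi_y'|\le2\rho$, and
\[
\phi_y(\clip(z))\le\psi_y(z)\quad(z\in\R),\qquad
\psi_y(z)\le\phi_y(z)+\epsilon\quad(|z|\le1).
\]
\end{lem}

Define $f,g^\star\in\R^n$ by $f_j=x_j^\top w^\star$ and $g_j^\star=\psi_{y_j}'(f_j)$. For any $z\in\R^n$, with $g_j=\psi_{y_j}'(z_j)$, convexity and smoothness give \cite[Theorem 2.1.5]{Nesterov}
\begin{equation}\label{eq:smooth}
\sum_{j=1}^n\big(\psi_{y_j}(z_j)-\psi_{y_j}(f_j)\big)\le\ip{g}{z-f}-\frac1{2\kappa}\|g-g^\star\|^2.
\end{equation}

\subsection{Sequential prediction}
As in transductive online learning \cite{KK}, a \emph{forecaster} predicts $\hat z_j\in\cZ$ from all the instances $x_1,\dots,x_n$ and the earlier labels $y_1,\dots,y_{j-1}$. To turn it into a learner, let $h_j(x)$ be its $j$-th prediction when $x_j$ is replaced by $x$, and return $h=\frac1n\sum_jh_j$. Replacing $(x_j,y_j)$ by a test example preserves the law of the sample. By convexity,
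\begin{equation}\label{eq:batch}
\E F(h)-F(w^\star)\le\frac1n\,\E\sum_{j=1}^n\big(\phi_{y_j}(\hat z_j)-\phi_{y_j}(f_j)\big).
\end{equation}

\begin{lem}[{\cite[Chapter 3]{CL}}]\label{lem:weights}
Give finitely many forecasters, called experts, prior probabilities $\pi_e$. In each round, average their predictions with weights proportional to $\pi_e\exp(-\mathcal L_e/\rho^2)$, where $\mathcal L_e$ is the loss of expert $e$ so far. On every sequence and for every $e$, the total loss of this average exceeds that of $e$ by at most $\rho^2\log(1/\pi_e)$.
\end{lem}

The next result is used only for the term $d_\lambda$ in Theorem~\ref{thm:main}.

\begin{thm}[\cite{AG}]\label{thm:AG}
The minimizer over $\W$ of $\frac1n\sum_j\phi_{y_j}(w^\top x_j)+\frac\lambda2\|w\|^2$ has excess risk at most $8\rho^2d_\lambda/n+\lambda B^2/2$.
\end{thm}

\section{Nearly Tight Sample Complexity using the Off-diagonal Gram Matrix}
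Algorithm~\ref{alg:main} fits a low-rank matrix $\hat L$ to the off-diagonal entries of $G$. Each expert guesses a set $J$ of exceptional examples, together with the component $v$ of $f$ in a low-dimensional subspace. It then learns the remainder by gradient steps that use the residual of the fit as a kernel. This kernel need not be positive semidefinite.

\begin{algorithm}
\caption{Off-diagonal forecaster}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $x_1,\dots,x_n$, with the labels revealed in order
\State $m=n\epsilon/\rho^2$, \ $k=\lfloor m/\ell\rfloor$, \ $p=e^{-\ell}$
\State Among symmetric matrices of rank at most $k$, choose $\hat L$ for which $\|\off(G-\hat L)\|_F^2$ is within $1$ of its infimum
\State $\hat N=\off(G-\hat L)$
\For{$J\subseteq\{1,\dots,n\}$}
\State $V_J=\mathrm{range}(\hat L)+\mathrm{span}\{e_j:j\in J\}$, with orthogonal projection $\Pi_J$
\State $M_J=(I-\Pi_J)\hat N(I-\Pi_J)+4\ell\,\Pi_J$
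\State $\mathcal N_J=$ a smallest $\sqrt{n\epsilon}$-net of $\{v\in V_J:\|v\|\le\sqrt n\}$
\For{$v\in\mathcal N_J$}
\State Give expert $(J,v)$ the prior probability $p^{|J|}(1-p)^{n-|J|}/|\mathcal N_J|$
\State It predicts $\clip(z_j)$, where $z_j=v_j-\sum_{i<j}(M_J)_{ji}\,\psi_{y_i}'(z_i)$
\EndFor
\EndFor
\State Combine the experts by Lemma~\ref{lem:weights}
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:regret}
Suppose that $n\ge2$ and $m=n\epsilon/\rho^2\ge1+\dl$. Then the predictions of Algorithm~\ref{alg:main} satisfy
\[
\E\sum_{j=1}^n\big(\phi_{y_j}(\hat z_j)-\phi_{y_j}(f_j)\big)=O(n\epsilon).
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Train the predictor of Theorem~\ref{thm:AG} on $n$ additional examples. Combine it with Algorithm~\ref{alg:main} by Lemma~\ref{lem:weights}, with equal priors, at a cost of $\rho^2\log2$ in total loss. If $n\epsilon/\rho^2\ge2+\min\{\dl,d_\lambda\}$, then \eqref{eq:batch} and one of Theorems~\ref{thm:AG} and~\ref{thm:regret} give excess risk $O(\epsilon)$. Now apply Remark~\ref{rem:scale}.
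\end{proof}

It remains to prove Theorem~\ref{thm:regret}. Second moments alone do not give a useful bound on the operator norm of an off-diagonal Gram matrix. They do give one up to a diagonal correction, whose trace involves only \emph{squared} eigenvalues. The proof of this fact is in Appendix~\ref{app:reweight}.

\begin{lem}\label{lem:offdiag}
Let $b_1,\dots,b_n$ be independent random vectors with $\E[b_jb_j^\top]=T/n$, where $T\preceq\tau I$ and $\tau>0$. There is a random diagonal matrix $\Lambda_0\succeq0$ with $\E\tr\Lambda_0\le80\tr(T^2)/\tau$ such that, almost surely,
\[
\Big|\sum_{i\ne j}u_iu_j\,b_i^\top b_j\Big|\le8\tau\|u\|^2+u^\top\Lambda_0u\qquad\text{for all }u\in\R^n.
\]
\end{lem}

Put $\tau=1/(32\kappa)$. Let $P_1,P_2,P_3$ project onto the eigenvectors of $C$ with $t_i>\ell$, with $\tau<t_i\le\ell$, and with $t_i\le\tau$, respectively. These projections appear only in the analysis. Define
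\[
L=AP_1A^\top,\qquad N=\off(G-L).
\]
The definition of $\dl$ gives
\begin{equation}\label{eq:groups}
\ell\rank L\le\dl,\qquad
\sum_{\tau<t_i\le\ell}t_i\le32\,\dl,\qquad
\kappa\sum_{t_i\le\tau}t_i^2\le\dl.
\end{equation}
Since distinct rows of $A$ are independent, we also have
\begin{equation}\label{eq:frob}
\E\|N\|_F^2=\frac{n-1}{n}\sum_{t_i\le\ell}t_i^2\le\ell\,\dl.
\end{equation}

The following lemma is the main step. The usual analysis of gradient descent bounds $-\ip gf$ by $\frac12g^\top Gg+\frac12n\epsilon$, and then pays for the diagonal of $G$. We remove the tail's share of that diagonal, in exchange for a term that \eqref{eq:smooth} absorbs.

\begin{lem}\label{lem:key}
Let $n\ge2$. There are a random diagonal matrix $\Lambda\succeq0$ and a random variable $Z$, with
\[
\E\tr\Lambda=O\big(\dl\big),\qquad \E Z\le n\epsilon+O\big(\rho^2\dl\big),
\]
such that almost surely, for all $g\in\R^n$,
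\begin{equation}\label{eq:key}
-\ip gf\le\frac12g^\top(L+N+\Lambda)g+\frac1{4\kappa}\|g-g^\star\|^2+Z.
\end{equation}
The same holds with $\ell$ replaced by $\infty$, in which case $L=0$ and $N=\off(G)$.
\end{lem}

\begin{proof}
Let $\omega=\sqrt{\lambda n}\,w^\star$, so that $f=A\omega$ and $\|\omega\|^2\le n\epsilon$. Write $\omega_3=P_3\omega$. For the first two groups of eigenvectors we use
\begin{equation}\label{eq:head}
-\ip g{A(\omega-\omega_3)}\le\frac12g^\top(L+AP_2A^\top)g+\frac12\|\omega-\omega_3\|^2.
\end{equation}
For the third group, let $b_j=P_3a_j$, $T=P_3C/\lambda$ and $N_3=\off(AP_3A^\top)$. Take $\Lambda_0$ from Lemma~\ref{lem:offdiag}, and define
\[
q(g)=-\ip g{A\omega_3}-\frac12g^\top N_3g,\qquad r=A\omega_3+N_3g^\star.
\]
With $\delta=g-g^\star$, expanding $q$ around $g^\star$ gives
\begin{align}
q(g)&=q(g^\star)-\ip\delta r-\tfrac12\delta^\top N_3\delta\nonumber\\
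&\le q(g^\star)+2\kappa\|r\|^2+\Big(\frac1{8\kappa}+4\tau\Big)\|\delta\|^2+\tfrac12\delta^\top\Lambda_0\delta
&&\text{(Lemma~\ref{lem:offdiag})}\nonumber\\
&\le q(g^\star)+2\kappa\|r\|^2+\frac{\|\delta\|^2}{4\kappa}+g^\top\Lambda_0g+4\rho^2\tr\Lambda_0
&&(|g_j^\star|\le2\rho).\label{eq:tail}
\end{align}
Since $AP_2A^\top+N_3=N+\diag(AP_2A^\top)$, adding \eqref{eq:head} and \eqref{eq:tail} proves \eqref{eq:key} with
\begin{align*}
\Lambda&=\diag(AP_2A^\top)+2\Lambda_0,\\
Z&=\tfrac12\|\omega-\omega_3\|^2+q(g^\star)+2\kappa\|r\|^2+4\rho^2\tr\Lambda_0.
\end{align*}
By \eqref{eq:groups}, both $\E\tr(AP_2A^\top)=\sum_{\tau<t_i\le\ell}t_i$ and $\E\tr\Lambda_0\le2560\,\kappa\tr(T^2)$ are $O(\dl)$.

To bound $\E Z$, note that the pairs $(g_j^\star,b_j)$ are i.i.d. Let $\mu=(n-1)\E[g_1^\star b_1]$. Because $N_3$ has zero diagonal,
\begin{align*}
\E q(g^\star)&=-\frac n{n-1}\Big(\ip\mu{\omega_3}+\frac12\|\mu\|^2\Big)\\
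&=\frac n{2(n-1)}\big(\|\omega_3\|^2-\|\omega_3+\mu\|^2\big)
\le\|\omega_3\|^2-\frac12\|\omega_3+\mu\|^2.
\end{align*}
Next, $r_j=b_j^\top(\omega_3+\sum_{i\ne j}g_i^\star b_i)$. The vector in parentheses is independent of $b_j$. Its mean is $\omega_3+\mu$ and its covariance is at most $4\rho^2T$. Summing over $j$,
\[
\E\|r\|^2\le(\omega_3+\mu)^\top T(\omega_3+\mu)+4\rho^2\tr(T^2)
\le\tau\|\omega_3+\mu\|^2+4\rho^2\tr(T^2).
\]
As $2\kappa\tau\le1/2$, the total coefficient of $\|\omega_3+\mu\|^2$ in our bound on $\E Z$ is nonpositive. Hence
\[
\E Z\le\|\omega\|^2+8\rho^2\kappa\tr(T^2)+4\rho^2\,\E\tr\Lambda_0\le n\epsilon+O\big(\rho^2\dl\big).
\]
The proof used only the last two inequalities of \eqref{eq:groups}, and they also hold for $\ell=\infty$.
\end{proof}

The learner does not know $L$. Its substitute $\hat L$ is close to $L$ off the diagonal, and the next lemma transfers this closeness to most of the diagonal.

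\begin{lem}\label{lem:diagonal}
Every symmetric matrix $R$ of rank at most $k'$ satisfies
\[
\sum_j\min\{|R_{jj}|,\ell\}\le\ell k'+\|\off(R)\|_F^2/\ell.
\]
\end{lem}
\begin{proof}
Call the left side $s$. Choose a diagonal matrix $0\prec D\preceq I$ such that $R'=DRD$ has $|R'_{jj}|=\min\{|R_{jj}|,\ell\}$. Then $\|R'\|_F^2\le\ell s+\|\off(R)\|_F^2$, and
\[
s\le\|R'\|_*\le\sqrt{k'}\,\|R'\|_F\le\frac{\ell k'}2+\frac{\ell s+\|\off(R)\|_F^2}{2\ell}.
\]
Rearranging finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We exhibit an expert with small loss and sufficient prior probability. It may depend on the sample, since Lemma~\ref{lem:weights} holds on every sequence.

\emph{Choice of the expert.} By \eqref{eq:groups}, $\rank L\le k$, so $\|\hat N\|_F^2\le\|N\|_F^2+1$. The matrix $R=L-\hat L$ has rank at most $2k$, and $\off(R)=\hat N-N$. Consequently
\begin{equation}\label{eq:compare}
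L+N=\hat L+\hat N+\diag(R),\qquad\|\off(R)\|_F^2\le4\|N\|_F^2+2.
\end{equation}
With $\Lambda$ from Lemma~\ref{lem:key}, set
\[
\gamma_j=|R_{jj}|+\Lambda_{jj},\qquad s=\sum_j\min\{\gamma_j,\ell\},\qquad J=\{j:\gamma_j>\ell\}.
\]
Lemma~\ref{lem:diagonal} gives $s\le2k\ell+(4\|N\|_F^2+2)/\ell+\tr\Lambda$. By \eqref{eq:frob} and $m\ge1+\dl$,
\begin{equation}\label{eq:budget}
\E s=O(m),\qquad \E\|\hat N\|_F^2=O(\ell m).
\end{equation}
Write $\Pi=\Pi_J$, $M=M_J$ and $\nu=\dim V_J$. Then
\begin{equation}\label{eq:sizes}
\ell|J|\le s,\qquad\sum_{j\notin J}\gamma_j\le s,\qquad\ell\nu\le m+s.
\end{equation}
Since $\|f\|\le\sqrt n$, some $v\in\mathcal N_J$ has $\|v-\Pi f\|^2\le n\epsilon$. Let $z$ be the unclipped predictions of expert $(J,v)$, and let $g_j=\psi_{y_j}'(z_j)$.

\emph{Loss of the expert.} The vector $u=(I-\Pi)g$ satisfies $\hat Lu=0$ and vanishes on $J$. Apply \eqref{eq:key} to $u$. By \eqref{eq:compare}, and then by \eqref{eq:sizes} and $u_j^2\le2g_j^2+2(\Pi g)_j^2$,
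\begin{align*}
-\ip uf&\le\frac12u^\top\hat Nu+\frac12\sum_{j\notin J}\gamma_ju_j^2+\frac1{4\kappa}\|u-g^\star\|^2+Z\\
&\le\frac12u^\top\hat Nu+4\rho^2s+\Big(\ell+\frac12\Big)\|\Pi g\|^2+\frac1{2\kappa}\|g-g^\star\|^2+Z.
\end{align*}
Moreover,
\[
\ip g{v-f}=-\ip uf+\ip{\Pi g}{v-\Pi f}\le-\ip uf+\frac12\|\Pi g\|^2+\frac{n\epsilon}2.
\]
Since $\ell+1\le2\ell$, the definition of $M$ now yields
\[
\ip g{v-f}\le\frac12g^\top Mg+\frac1{2\kappa}\|g-g^\star\|^2+Z+4\rho^2s+\frac{n\epsilon}2.
\]
On the other hand, the expert's update and the symmetry of $M$ give
\[
\ip g{z-v}=-\sum_{i<j}M_{ji}g_ig_j=-\frac12g^\top Mg+\frac12\sum_jM_{jj}g_j^2.
\]
Add the last two displays and substitute in \eqref{eq:smooth}. The terms in $g^\top Mg$ and $\|g-g^\star\|^2$ cancel, leaving
\begin{equation}\label{eq:expert}
\sum_j\big(\psi_{y_j}(z_j)-\psi_{y_j}(f_j)\big)\le Z+4\rho^2s+\frac{n\epsilon}2+2\rho^2\sum_j|M_{jj}|.
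\end{equation}
The matrix $\hat N$ has zero diagonal, and $M-\hat N=4\ell\Pi-\Pi\hat N-(I-\Pi)\hat N\Pi$. Each of these three terms has rank at most $\nu$. Therefore
\[
\sum_j|M_{jj}|\le\|M-\hat N\|_*\le4\ell\nu+2\sqrt\nu\,\|\hat N\|_F\le5\ell\nu+\|\hat N\|_F^2/\ell.
\]
By Lemma~\ref{lem:key}, \eqref{eq:budget} and \eqref{eq:sizes}, the right side of \eqref{eq:expert} has expectation at most $O(n\epsilon+\rho^2m)=O(n\epsilon)$. By Lemma~\ref{lem:surrogate}, passing to the loss $\phi$ and the clipped predictions adds at most $n\epsilon$.

\emph{Prior of the expert.} The volume bound for nets gives $|\mathcal N_J|\le(1+2/\sqrt\epsilon)^\nu\le e^{2\ell\nu}$. Also $p=\epsilon/(e\rho^2)\le1/e$, so $-n\log(1-p)\le2np\le m$. Hence
\[
\log\frac1{\pi_{(J,v)}}\le\ell|J|+m+2\ell\nu\le3(m+s).
\]
The expected cost of aggregation in Lemma~\ref{lem:weights} is thus $O(\rho^2m)=O(n\epsilon)$.
\end{proof}

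\section{Fast Learning using Unprojected SGD}
Starting from $w_1=0$, the algorithm of Theorem~\ref{thm:sgd} computes
\[
g_j=\psi_{y_j}'(w_j^\top x_j),\qquad w_{j+1}=w_j-\frac{g_jx_j}{\lambda n},\qquad
\bar w=\frac1n\sum_{j=1}^nw_j,
\]
and returns $h(x)=\clip(\bar w^\top x)$. The step size does not depend on $\tr C$, and $\|\bar w\|$ can be far larger than $B$. Lemma~\ref{lem:key} lets us analyze the predictions without tracking the distance to $w^\star$.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $z_j=w_j^\top x_j=-\sum_{i<j}G_{ji}g_i$. Then $\ip gz=-\frac12g^\top\off(G)g$. Inequality \eqref{eq:smooth} and Lemma~\ref{lem:key} with $\ell=\infty$ give
\[
\sum_j\big(\psi_{y_j}(z_j)-\psi_{y_j}(f_j)\big)\le\frac12g^\top\Lambda g+Z\le2\rho^2\tr\Lambda+Z.
\]
The iterate $w_j$ is independent of $(x_j,y_j)$. By Lemma~\ref{lem:surrogate} and convexity,
\[
\E F(h)\le\E\,\psi_y(\bar w^\top x)\le\frac1n\sum_j\E\,\psi_{y_j}(z_j)
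\le F(w^\star)+2\epsilon+O\Big(\frac{\rho^2\dinf}n\Big).
\]
Remark~\ref{rem:scale} gives the sample bound. Each update touches only the nonzero coordinates of $x_j$. The same is true when accumulating $\bar w=-\frac1{\lambda n}\sum_j(1-j/n)g_jx_j$, which gives the running time.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} N. Agarwal and A. Gonen. Optimal sketching bounds for exp-concave stochastic minimization. arXiv preprint, 2018.
\bibitem{AL} A. Ayme and B. Loureiro. Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174, 2025.
\bibitem{BBM} P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 2005.
\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{FKLMS} D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. \emph{COLT}, 2018.
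\bibitem{GS} A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning: implications to exp-concave empirical risk minimization. \emph{JMLR}, 2018.
\bibitem{HKZ} D. Hsu, S. Kakade and T. Zhang. Random design analysis of ridge regression. \emph{Foundations of Computational Mathematics}, 2014. arXiv:1106.2363.
\bibitem{KK} S. Kakade and A. Kalai. From batch to transductive online learning. \emph{NIPS}, 2005.
\bibitem{KLS} D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{JMLR}, 2020.
\bibitem{KG} V. Koltchinskii and E. Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli}, 2000.
\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem{KL} T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. \emph{NIPS}, 2015.
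\bibitem{LLV} C. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures \& Algorithms}, 2017.
\bibitem{MOBR} U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. \emph{COLT}, 2019.
\bibitem{MZ} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 2003.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{PZ} N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. \emph{COLT}, 2023.
\bibitem{RV} E. Rebrova and R. Vershynin. Norms of random matrices: local and global problems. \emph{Advances in Mathematics}, 2018.
\bibitem{TB} A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. \emph{JMLR}, 2023.
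\bibitem{VZ} T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. \emph{Bernoulli}, 2023.
\bibitem{ZCW} A. Zhang, T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Annals of Statistics}, 2022.
\bibitem{Zhang} T. Zhang. Effective dimension and generalization of kernel learning. \emph{NIPS}, 2002.
\bibitem{Zhao} P. Zhao. Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474, 2026.
\bibitem{ZWBGK} D. Zou, J. Wu, V. Braverman, Q. Gu and S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. \emph{JMLR}, 2023.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:offdiag}}\label{app:reweight}
We first reweight a single family of independent vectors. We use the contraction inequality in the following form \cite{MZ}. If $H$ is $K$-Lipschitz, $c$ is any function and the $\sigma_i$ are independent uniform signs, then for fixed vectors $\xi_i$,
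\[
\E\sup_u\Big[c(u)+\sum_i\sigma_iH(\xi_i^\top u)\Big]\le\E\sup_u\Big[c(u)+K\sum_i\sigma_i\xi_i^\top u\Big].
\]
The Gaussian step below is the one used to prove the little Grothendieck inequality.

\begin{lem}\label{lem:reweight}
Let $(\xi_i)$ be finitely many independent random vectors with $\sum_i\E[\xi_i\xi_i^\top]\preceq I$. There are $s_i\ge0$, depending on these vectors, such that
\[
\sum_i\frac{\xi_i\xi_i^\top}{1+s_i}\preceq4I,\qquad\E\sum_is_i\le8\sum_i\E\|\xi_i\|^2.
\]
\end{lem}

\begin{proof}
Choose $s\ge0$ to minimize $\sum_is_i$ subject to the matrix inequality. This program is convex and strictly feasible. Strong duality gives
\[
\sum_is_i=\sup_{Y\succeq0}\Big[\sum_iH\Big(\sqrt{\xi_i^\top Y\xi_i}\Big)-4\tr Y\Big],
\]
where
\[
H(r)=\min_{s\ge0}\Big\{s+\frac{r^2}{1+s}\Big\}=
\begin{cases}r^2,&|r|\le1,\\2|r|-1,&|r|>1.\end{cases}
\]
The function $H$ is convex and $2$-Lipschitz, $H(r)\le r^2$, and $H(r)/r^2$ is nonincreasing in $|r|$. It follows that $H(\theta r)\ge\min\{\theta^2,|\theta|\}H(r)$ for every real $\theta$. For standard normal $\theta$, integration by parts gives $\E\min\{\theta^2,|\theta|\}=\Pr(|\theta|\le1)\ge1/2$. Averaging over $u\sim\mathcal N(0,Y)$ therefore shows that
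\begin{align*}
\sum_is_i&\le\sup_u\Big[2\sum_iH(\xi_i^\top u)-4\|u\|^2\Big]\\
&\le2\sup_u\Big[\sum_i\big(H(\xi_i^\top u)-\E H(\xi_i^\top u)\big)-\|u\|^2\Big].
\end{align*}
The second line uses $\sum_i\E H(\xi_i^\top u)\le\|u\|^2$. Symmetrization and contraction now give
\begin{align*}
\E\sum_is_i&\le2\,\E\sup_u\Big[2\sum_i\sigma_iH(\xi_i^\top u)-\|u\|^2\Big]\\
&\le2\,\E\sup_u\Big[4\sum_i\sigma_i\xi_i^\top u-\|u\|^2\Big]
=8\,\E\Big\|\sum_i\sigma_i\xi_i\Big\|^2=8\sum_i\E\|\xi_i\|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offdiag}]
Fix $J\subseteq\{1,\dots,n\}$. Apply Lemma~\ref{lem:reweight} to $\xi_j=T^{1/2}b_j/\tau$ for $j\in J$. This is allowed because $T^2/\tau^2\preceq I$. We obtain weights with $\E\sum_{j\in J}s_j\le8\tr(T^2)/\tau^2$. The matrix $U$ with rows $b_j^\top/\sqrt{1+s_j}$, $j\in J$, satisfies
\[
UTU^\top\preceq4\tau^2I,\qquad\E\tr(UTU^\top)\le\sum_{j\in J}\E[b_j^\top Tb_j]\le\tr(T^2).
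\]
Now condition on $(b_j)_{j\in J}$ and apply Lemma~\ref{lem:reweight} to $\xi_i=Ub_i/(2\tau)$ for $i\notin J$. Their second moment matrices sum to at most $UTU^\top/(4\tau^2)\preceq I$. We obtain weights with $\E\sum_{i\notin J}s_i\le2\tr(T^2)/\tau^2$, for which the matrix
\[
\left(\frac{b_i^\top b_j}{\sqrt{(1+s_i)(1+s_j)}}\right)_{i\notin J,\ j\in J}
\]
has operator norm at most $4\tau$. Thus, for all $u\in\R^n$,
\[
\Big|\sum_{i\notin J,\ j\in J}u_iu_j\,b_i^\top b_j\Big|\le2\tau\sum_{j=1}^n(1+s_j)u_j^2.
\]
Average this over all $2^n$ sets $J$, and let $\bar s_j$ be the average of $s_j$. Each ordered pair $i\ne j$ occurs for one quarter of the sets. The claim follows with $(\Lambda_0)_{jj}=8\tau\bar s_j$.
\end{proof}

\section{Lower Bounds on the Sample Complexity}\label{app:lower}
We prove Theorem~\ref{thm:lower}. By rescaling $w$ and $x$, assume $B=1$. Then $t_i=\lambda_i/\epsilon$ and $t_1\ge1$.

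We use two constructions. In both, $\W=\prod_i[-c_i,c_i]$ with $\sum_ic_i^2=1$. A uniformly random sign vector $\theta$ determines the target $w_\theta=(\theta_ic_i)_i$, and $y=w_\theta^\top x$. The set $\X$ is the union, over $\theta$, of the supports of $x$. The optimal risk is zero, so it is enough to bound from below the learner's risk averaged over $\theta$.

The function $\Phi$ of Example~\ref{ex:loss} satisfies $\Phi(r)\ge r^2/2$ everywhere, and $\Phi(r)\ge|r|/2$ for $|r|\ge1/\beta$. It is also even and convex. Hence, if a label is conditionally uniform on $\{-r,r\}$, every prediction has conditional expected loss at least $\Phi(r)$.

\paragraph{Separate coordinates.}
Let $\mathcal I=\{i:t_i\ge1/\beta\}$, $h_i=\min\{1,t_i\}$ and $K=\sum_{i\in\mathcal I}h_i\ge1$. Put $c_i=\sqrt{h_i/K}$ on $\mathcal I$, and $c_i=0$ elsewhere. For each $i\in\mathcal I$, let $x=(h_i/c_i)e_i$ with probability $\epsilon/K$. With the remaining probability let $x=0$. This is a distribution, since $|\mathcal I|\le\beta K$ and $\beta\epsilon\le1$. We have $|w^\top x|\le1$ on $\W$, and $C$ is diagonal with nonzero entries $\epsilon h_i\le\lambda_i$.

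If $n\le K/(2\epsilon)$, each coordinate in $\mathcal I$ is absent from the sample with probability at least $1/2$. Its sign is then conditionally uniform. Every learner therefore has average risk at least
\begin{equation}\label{eq:separate}
\sum_{i\in\mathcal I}\frac\epsilon K\cdot\frac12\cdot\Phi(h_i)\ge\frac\epsilon4.
\end{equation}

\paragraph{A hidden direction.}
Fix a scale $b\in[\epsilon,1]$. We use the coordinates $i\ge2$ with $t_i>0$, and set all other coordinates to zero. Let $s_i=\min\{1,t_i/b\}$. Suppose that $q_i\in(0,1]$ satisfy $\sum_iq_is_i=1$, and put $c_i=\sqrt{q_is_i}$.

To generate an example, draw independently $\eta_i\sim\mathrm{Bernoulli}(q_i)$, $\zeta\sim\mathrm{Bernoulli}(\epsilon/b)$ and a uniform sign $\sigma$. Let $U=\sum_i\eta_is_i$. If $\zeta=1$ and $U\le4$, set
\[
x_i=\frac b4\,\sigma\theta_i\eta_i\sqrt{s_i/q_i},\qquad\text{so that}\qquad y=\frac{\sigma bU}4.
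\]
Otherwise set $x=0$ and $y=0$. For a nonzero example, $|w^\top x|\le bU/4\le1$ for all $w\in\W$.

Dropping the restriction $U\le4$ only increases the second moment matrix, so
\[
C\preceq\frac{\epsilon b}{16}\Big(\sum_is_ie_ie_i^\top+w_\theta w_\theta^\top\Big).
\]
Hence $\lambda_1(C)\le\epsilon/8\le\lambda_1$. The sequence $s_2,s_3,\dots$ is nonincreasing, so interlacing for a rank-one update gives $\lambda_i(C)\le\epsilon b\min\{1,t_i/b\}\le\lambda_i$ for $i\ge2$.

Finally, $\E U=1$ and $\E U^2\le1+\sum_iq_is_i^2\le2$. Therefore
\begin{equation}\label{eq:U}
\E[U\mathbf 1_{U\le4}]\ge1-\frac{\E U^2}4\ge\frac12,\qquad
\Pr\Big(\frac14\le U\le4\Big)\ge\frac14\Big(\frac12-\frac14\Big)=\frac1{16}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Assume $n\le d_{\lambda,\beta}/(64\epsilon)$. We have $d_{\lambda,\beta}=K+\beta\sum_{i\notin\mathcal I}t_i^2$. If $K\ge d_{\lambda,\beta}/2$, then \eqref{eq:separate} applies.

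Otherwise use the hidden direction with $b=1/\beta$ and $q_i=s_i/Q$, where
\[
Q=\sum_is_i^2\ge\beta^2\sum_{i\notin\mathcal I}t_i^2\ge\frac{\beta\,d_{\lambda,\beta}}2\ge1.
\]
Let $\mathcal E$ be the event that the test example has $\zeta=1$ and $1/4\le U\le4$, and that its set of nonzero coordinates is disjoint from that of every training instance. Given that the test example has $\zeta=1$, an intersection has probability at most
\[
n\epsilon\beta\sum_iq_i^2=\frac{n\epsilon\beta}Q\le\frac1{32}.
\]
By \eqref{eq:U}, $\Pr(\mathcal E)\ge\epsilon\beta/32$.

On $\mathcal E$, flip the test sign $\sigma$ together with all the signs $\theta_i$ at nonzero coordinates of the test instance. This map preserves probabilities. It leaves $\mathcal E$, the training sample and the test instance unchanged, and it negates the test label. That label is thus conditionally symmetric, with magnitude at least $1/(16\beta)$. The average risk is at least
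\[
\frac{\epsilon\beta}{32}\,\Phi\Big(\frac1{16\beta}\Big)=2^{-14}\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Assume $n\le d_\lambda/(4\epsilon)$. Take $b=1$ and $Q=\sum_{i\ge2}\min\{1,t_i\}$, so that $d_\lambda\le1+Q$. If $Q\le1$, then $d_\lambda\le2K$ and \eqref{eq:separate} applies.

Otherwise $Q\ge d_\lambda/2$, and we use the hidden direction with $q_i=1/Q$. Coordinate $i$ is nonzero in some training instance with probability at most $n\epsilon/Q\le1/2$. When it is not, $\theta_i$ is conditionally uniform. A proper learner has $|\hat w_i|\le c_i$, and so $\E[\theta_i\hat w_i/c_i]\le1/2$. The test variables $(\eta,\zeta,\sigma)$ are independent of $(\theta,\hat w)$. By \eqref{eq:U},
\[
\E\big[\sigma(y-\hat w^\top x)\mid\zeta=1\big]
=\frac14\sum_i\E[\eta_is_i\mathbf 1_{U\le4}]\Big(1-\E\frac{\theta_i\hat w_i}{c_i}\Big)\ge\frac1{16}.
\]
Since $\Pr(\zeta=1)=\epsilon$ and $\Phi(r)\ge r^2/2$, Jensen's inequality shows that the average risk is at least $\epsilon/512$.
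\end{proof}

\section{Additional proofs}\label{app:more}
\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Suppose first that $\kappa=\rho^2/\epsilon$. The function $\bar\phi(z)=\phi_y(\clip(z))+\rho\,\mathrm{dist}(z,\cZ)$ is convex and $\rho$-Lipschitz on $\R$. Take its shifted Moreau envelope,
\[
\psi_y(z)=\min_u\Big\{\bar\phi(u)+\frac\kappa2(u-z)^2\Big\}+\frac\epsilon2.
\]
This function is convex, $\rho$-Lipschitz and $\kappa$-smooth. The minimum lies between $\bar\phi(z)-\rho^2/(2\kappa)$ and $\bar\phi(z)$. Hence $\bar\phi\le\psi_y\le\bar\phi+\epsilon/2$, which gives both inequalities.

Otherwise $\kappa=\beta+\rho$ and $\cZ=[-2,2]$. Extend $\phi_y$ to $\R$ by its tangent lines at $\pm2$, and add $\rho\chi$. Here $\chi$ is the even function that vanishes on $[-1,1]$ and has $\chi'(z)=\min\{z-1,1\}$ for $z\ge1$. The sum $\psi_y$ is convex, $2\rho$-Lipschitz and $(\beta+\rho)$-smooth. It equals $\phi_y$ on $[-1,1]$ and is at least $\phi_y$ on $\cZ$. It is nondecreasing on $[2,\infty)$ and nonincreasing on $(-\infty,-2]$. Therefore $\psi_y(z)\ge\psi_y(\clip(z))\ge\phi_y(\clip(z))$.
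\end{proof}

\end{document}
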